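# The Exact Approximation Threshold for Splitting Bags with Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions, a linear threshold function (LTF) *weakly satisfies* a monochromatic bag by labeling it correctly, and any other bag by splitting it. Suppose some LTF weakly satisfies all of a given collection of bags of size at most $q$. The algorithm of Saket (NeurIPS 2022) then weakly satisfies an $\Omega(1/q)$-fraction. To our knowledge, no hardness factor tending to zero was known.

We determine the optimal fraction. Let $\beta_q$ be the probability that the $q$ leave-one-out sums of $q$ independent standard Gaussians do not all have the same sign, so that $\beta_q\sim 2\sqrt{\ln q/(\pi q)}$. For every sufficiently large $q$, the approximation threshold is exactly $\beta_q$ if all bags are to be split, and exactly $\beta_q/(1+\beta_q-2^{-q})$ in general. A semidefinite program attains these values, and exceeding them by any constant is NP-hard. The same algorithm is optimal for every $q\ge2$. Its asymptotic guarantee extends to bags of any size, with their affine dimension in place of $q$.

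The main step is a sharp Gaussian inequality. It also identifies, in high dimension, the largest Gaussian measure of a convex set that avoids the coordinate axes.

## 1 Introduction

In *learning from label proportions* (LLP), feature vectors are grouped into *bags*, and the learner sees only the fraction of positive labels in each bag. We consider labels given by an unknown LTF $\mathsf{pos}(\langle c,x\rangle+\theta)$, where $\mathsf{pos}(z)=1$ if $z>0$ and $0$ otherwise. A *monochromatic* bag, with proportion $0$ or $1$, reveals all its labels and can be handled by linear programming. The difficulty lies in the other bags.

For bags of size $q\geq4$, Saket [17] proposed a relaxed goal: the hypothesis need only *split* each non-monochromatic bag, that is, use both labels on it. He gave a semidefinite programming (SDP) algorithm that splits each such bag with probability at least $1/(\pi(q-1))$.

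This guarantee decays with $q$, although adding points to a bag only makes it easier to split. In ordinary set splitting, a random coloring succeeds with probability $1-2^{1-q}$. This raises the question: *must splitting by a hyperplane get harder as the bags grow, and exactly what fraction can be split efficiently?*

We show that it does get harder, at the rate $\sqrt{\ln q/q}$, and we find the exact threshold for all large $q$.

### 1.1 Previous Related Work

For bags of size two, weak satisfaction is the same as matching the label proportion. In that case [16] gave a $(2/5)$-approximation, and a tight factor of $1/2$ when no bag is monochromatic. The hardness factor for general pairs was lowered to $4/9$ in [17]. This factor and the $\Omega(1/q)$ algorithm are the best previous bounds we know for weak satisfaction. The $(1/q)$-hardness of [17] is for matching proportions exactly, and our algorithm shows that it does not extend to weak satisfaction unless $\mathrm{NP}=\mathrm{RP}$.

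Later work on LLP treats Gaussian feature vectors [2], Boolean concept classes [8] and boosting [12]. In geometry, [1] studies the complexity of hyperplane transversals, and [14] proves Helly-type theorems for splitting point sets.

Turning a worst-case SDP configuration into a dictatorship test is an idea of Raghavendra [15]. For geometric problems, such tests yield NP-hardness through Smooth Label Cover [7, 4]. Our reduction follows this route, with the folding and decoding of [9, 17].

Our inequality is an extremal property of a regular simplex. The closest earlier result we know is Schmuckenschläger's theorem [18] that the regular simplex minimizes mean width among bodies in Löwner position. Our objective is a nonlinear, spherical analogue of mean width, and our configurations need not be in Löwner position. The recent result of Mulgund [13] goes in the opposite direction, with the regular simplex maximizing a Gaussian maximum. The order $\sqrt{\ln q/q}$ is familiar from the Gaussian cotype-2 constant of $\ell_\infty^q$ (see [21]).

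### 1.2 Problem Definition

An instance of LLP-LTF$[q]$ is a list of bags, each consisting of at most $q$ points of $\mathbb Q^d$ and a label proportion. Points and bags may be repeated. An LTF *weakly satisfies* a monochromatic bag if it gives every point the prescribed label, and a non-monochromatic bag if it splits it. The instance is *weakly satisfiable* if one LTF weakly satisfies all its bags.

Call $z\in\mathbb R^q$ *mixed* if $\min_i z_i\le0\le\max_i z_i$. Let $\mathcal C_q$ be the set of matrices with positive diagonal that are finite sums $\sum_k z_kz_k^{\mathsf T}$ with every $z_k$ mixed. Define
$$s(\Sigma):=\Pr_{G\sim N(0,\Sigma)}\big[\min_iG_i<0<\max_iG_i\big],\qquad \alpha_q:=\inf_{\Sigma\in\mathcal C_q}s(\Sigma).$$
Duplicating a coordinate shows that $\alpha_q$ is non-increasing. The choice $z_k=\mathbf 1-e_k$, $k\in[q]$, gives
$$\alpha_q\le\beta_q:=\Pr\Big[\text{the sums }\textstyle\sum_{k\ne i}g_k,\ i\in[q],\text{ do not all have the same sign}\Big],$$
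where the $g_k$ are independent standard Gaussians. For $f\in[0,1]$ let
$$V_q(f):=\max\{f,\ 2^{-q}f+\alpha_q(1-f)\}.$$

### 1.3 Our Results

Our algorithm and our hardness result match for every bag size and every share of monochromatic bags.

**Theorem 1.1.** *Let $q\ge2$ and $\zeta>0$. Given a weakly satisfiable LLP-LTF$[q]$ instance in which an $f$-fraction of the bags is monochromatic, a randomized polynomial time algorithm finds an LTF that weakly satisfies at least a $(V_q(f)-\zeta)$-fraction of the bags in expectation.*

**Theorem 1.2.** *Fix $q\ge2$, $\zeta>0$ and a rational $f\in[0,1]$. For LLP-LTF$[q]$ instances with an $f$-fraction of monochromatic bags, it is NP-hard to distinguish weakly satisfiable instances from those in which every LTF weakly satisfies at most a $(V_q(f)+\zeta)$-fraction.*

Thus the threshold for splitting is $V_q(0)=\alpha_q$, and the threshold over all instances is
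$$\min_fV_q(f)=\frac{\alpha_q}{1+\alpha_q-2^{-q}}.$$
Our main theorem evaluates $\alpha_q$.

**Theorem 1.3.** *There is an absolute constant $q_0$ such that for all $q\ge q_0$,*
$$\alpha_q=\beta_q=(2+o(1))\sqrt{\frac{\ln q}{\pi q}}.$$
*Also $\alpha_q=\beta_q=1/2$ for $q=2,3$. For every $q\geq2$,*
$$\alpha_q\ge\frac1\pi\arctan\sqrt{\frac{\mathsf E\max_{i\le q}g_i^2}{q}}.\tag{1}$$

The constant $q_0$ from our proof is large, and we have not computed it. For $4\le q<q_0$ we do not prove $\alpha_q=\beta_q$. In that range the algorithm is still optimal, and (1) gives an explicit guarantee of the right order.

The asymptotic guarantee depends only on the dimension of the bags.

**Theorem 1.4.** *On weakly satisfiable instances whose bags have arbitrary size and affine dimension at most $k$, the same algorithm weakly satisfies a $(2-o_k(1))\sqrt{\ln k/(\pi k)}$-fraction in expectation.*

This applies to every weakly satisfiable instance in $\mathbb R^d$ with $k=d$. For bags of dimension $k$ in unrestricted ambient dimension, the constant $2$ is optimal by Theorem 1.2 with $q=k+1$.

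### 1.4 Overview of the Algorithm

As in [16, 17], the coefficient vector $r$ of the LTF is relaxed to a positive semidefinite (psd) matrix $R$ standing for $rr^{\mathsf T}$. The relaxation of [17] has a further psd matrix for each pair in a bag, representing the event that the pair is separated, and asks that these matrices *cover* $R$. We ask that they *partition* $R$. This places the covariance matrix of the bag in $\mathcal C_q$, so hyperplane rounding [6] splits it with probability at least $\alpha_q$.

Most of the work is in computing $\alpha_q$. After a central projection, the splitting probability is the expectation of a concave function of $\max_i(Mg)_i$, for a matrix $M$ with a constraint on its diagonal. Neither the objective nor the constraint is convex, so we cannot simply symmetrize $M$. Instead we compare $M$ with the symmetric matrix in two steps. We first keep the index that is optimal for the symmetric matrix, which incurs a second-order loss. We then switch to the best index, and show that the gain exceeds the loss.

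### 1.5 Overview of Hardness

The dictatorship test samples each coordinate of a bag from vectors $z_k$ that nearly attain $\alpha_q$. An LTF with no large coefficient then sees a shifted Gaussian. We randomize two scales so that the shift is almost always either negligible or overwhelming. These two cases give the two terms of $V_q(f)$.

**Organization of the paper.** Section 2 gives a normal form for $\mathcal C_q$. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 derives Theorem 1.3 from the main inequality, which is proved in Appendix A. Appendix B proves Theorem 1.4.

## 2 Preliminaries

Throughout, $g$ is a standard Gaussian vector, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\psi(x):=\int_0^xe^{-t^2/2}dt$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We use the following known facts.

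* **(F1)** (Slepian [19]) For a centered Gaussian vector with fixed variances, the probability that all entries are positive does not decrease when the covariances increase entrywise.
* **(F2)** A log-concave density on $\mathbb R$ with standard deviation $a$ is bounded by $1/a$ [11]. A density that is $\phi$ times a log-concave function has variance at most $1$ [3].
* **(F3)** (S-inequality [10]) Let $Z$ be a seminorm of $g$ and let $a>0$. If $\Pr[Z\le t]\ge\Pr[a|g_1|\le t]$ for some $t>0$, then this holds for all larger $t$.
* **(F4)** $\mathsf E\max_{i\le n}g_i\le\sqrt{2\ln n}$, and $\max_{i\le n}g_i/\sqrt{2\ln n}\to1$ in $L^1$.

### 2.1 A normal form for $\mathcal C_q$

**Lemma 2.1.** *The infimum $\alpha_q$ is unchanged if each $z_k$ is required to be nonnegative with a zero entry.*

*Proof.* If $z$ is mixed, its positive and negative parts $z_+,z_-$ each have a zero entry. Replacing $zz^{\mathsf T}$ by $z_+z_+^{\mathsf T}+z_-z_-^{\mathsf T}$ preserves the diagonal and decreases no entry. Since $s(\Sigma)=1-2\Pr[G>0]$, the claim follows from (F1). $\square$

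**Lemma 2.2.** *Let $\Sigma\in\mathcal C_n$ with $s(\Sigma)<1$. There are an $n\times n$ matrix $M$ and a unit vector $\rho\geq0$ such that*
$$\mathbf 1^{\mathsf T}M=0,\qquad \operatorname{rank}M\le\operatorname{rank}\Sigma-1,\qquad \|\mathrm{Diag}(\rho)M\|_*\ge1,\qquad\sum_iM_{ii}^2\ge1,$$
*and $Y=Mg$ satisfies*
$$s(\Sigma)=\mathsf E\big[\Phi(\max_iY_i)-\Phi(\min_iY_i)\big]=\sqrt{2/\pi}\ \mathsf E\,\psi(\max_iY_i).\tag{2}$$

*Proof.* Let $v_1,\dots,v_n$ be the rows of the matrix whose columns are the $z_k$, so that $G_i=\langle v_i,g\rangle$. Since $s(\Sigma)<1$, some unit vector $u$ has $\langle u,v_i\rangle>0$ for all $i$. Choose such a $u$ maximizing $\prod_i\langle u,v_i\rangle$. The Lagrange condition is $\sum_iv_i/\langle u,v_i\rangle=nu$. Hence the vectors
$$w_i:=u-v_i/\langle u,v_i\rangle$$
sum to zero, are orthogonal to $u$, and span at most $\operatorname{rank}\Sigma-1$ dimensions. Let $W$ have rows $w_i$. The sign of $G_i$ is that of $\langle u,g\rangle-(Wg)_i$, and $\langle u,g\rangle$ is independent of $Wg$. This gives (2) for $Y=Wg$, where the second equality uses the symmetry of $Y$.

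Since $z_k$ is mixed, there is an index $i(k)$ with $u_k\,(v_{i(k)})_k\le0$, and so $u_k\,(w_{i(k)})_k\ge u_k^2$. Let $u^{(i)}$ be $u$ with all coordinates outside $\{k:i(k)=i\}$ set to zero, and let $\rho_i:=|u^{(i)}|$. The matrix $U$ with rows $u^{(i)}/\rho_i$ (zero if $\rho_i=0$) has operator norm at most $1$. Therefore
$$\|\mathrm{Diag}(\rho)W\|_*\ge\operatorname{tr}(\mathrm{Diag}(\rho)WU^{\mathsf T})=\sum_i\langle w_i,u^{(i)}\rangle\ge1.$$
By polar decomposition there is an orthogonal $O$ such that $M:=(WW^{\mathsf T})^{1/2}O$ satisfies
$$\textstyle\sum_i\rho_iM_{ii}=\|\mathrm{Diag}(\rho)M\|_*=\|\mathrm{Diag}(\rho)W\|_*.$$
Cauchy–Schwarz gives $\sum_iM_{ii}^2\ge1$. The other properties pass to $M$ because $MM^{\mathsf T}=WW^{\mathsf T}$. $\square$

The entries of $Y$ sum to zero, so $\max_iY_i\ge0$. Hence every row $M_j$ of $M$ satisfies
$$\mathsf E\,\psi(\max_iY_i)\ge\Pr[g_1\ge1]\,\psi(|M_j|)\ge c\min\{1,|M_j|\}\tag{3}$$
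for an absolute constant $c>0$. This uses only $\mathbf 1^{\mathsf T}M=0$.

## 3 Algorithm for Weakly Satisfying LLP-LTF$[q]$

### 3.1 SDP Relaxation

Delete repeated points within each bag, and write $\tilde x=(x,1)$. The variables are $(d+1)\times(d+1)$ psd matrices $R$ and $R^{B,j}$, subject to:

1. $\tilde x^{\mathsf T}R\tilde x\ge1$ for every point $x$.
2. $\tilde x^{\mathsf T}R\tilde y\ge0$ whenever $x,y$ lie in the same monochromatic bag.
3. For each non-monochromatic bag $B=\{x_1,\dots,x_t\}$,
$$R=\sum_{j=2}^tR^{B,j},\qquad \tilde x_1^{\mathsf T}R^{B,j}\tilde x_j\le0\quad(2\le j\le t).$$

**Feasibility.** After a small shift and a rescaling, a weakly satisfying LTF has the form $\mathsf{pos}(\langle r,\tilde x\rangle)$ with $|\langle r,\tilde x\rangle|\ge1$ at every point. Take $R=rr^{\mathsf T}$. In each non-monochromatic bag, set $R^{B,j}=R$ for one $j$ whose label differs from that of $x_1$, and set the other matrices to zero.

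### 3.2 SDP Algorithm and analysis

> **Algorithm $\mathcal A$.**
> 1. Solve the SDP and sample $h\sim N(0,R)$.
> 2. By linear programming, find an LTF that satisfies all monochromatic bags.
> 3. Output the better of this LTF and $\mathsf{pos}(\langle h,\tilde x\rangle)$.

**Lemma 3.1.** *For a non-monochromatic bag $\{x_1,\dots,x_t\}$, the matrix $(\tilde x_a^{\mathsf T}R\tilde x_b)_{a,b}$ lies in $\mathcal C_t$.*

*Proof.* This is a simple case of the rank-one decomposition in [20]. Fix $j$ and put $p_a=(R^{B,j})^{1/2}\tilde x_a$, so that $\langle p_1,p_j\rangle\le0$. Choose an orthonormal basis $(o_k)$, with $o_1=p_1/|p_1|$ if $p_1\ne0$. The Gram matrix of the $p_a$ equals $\sum_kz_kz_k^{\mathsf T}$, where $z_k=(\langle p_a,o_k\rangle)_a$. Each $z_k$ either has first entry zero, or has positive first entry and nonpositive $j$th entry. So each $z_k$ is mixed. Now sum over $j$. The diagonal is positive by constraint 1. $\square$

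*Proof of Theorem 1.1.* By Lemma 3.1, the rounded LTF splits each non-monochromatic bag with probability at least $\alpha_q$. By constraint 2 and (F1), it satisfies each monochromatic bag with probability at least $2^{-q}$. The LTF from Step 2 satisfies at least an $f$-fraction. This gives $V_q(f)$ for an exact SDP solution.

It remains to account for precision. The vector $r$ can be chosen with polynomial bit size. So the ellipsoid method finds psd matrices meeting the constraints to within $2^{-N}$, in time polynomial in $N$ and the input size.

For the analysis, repair each bag separately. For a non-monochromatic bag, add to $R^{B,j}$ a small multiple of $aa^{\mathsf T}$, where $\langle a,\tilde x_1\rangle=1=-\langle a,\tilde x_j\rangle$, and sum over $j$. For a monochromatic bag, add to $R$ a small multiple of $e_{d+1}e_{d+1}^{\mathsf T}$. The analysis of the bag applies exactly to the resulting matrix $R'$, which is within $2^{-N+\mathrm{poly}}$ of $R$.

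In operator norm, $\|R^{1/2}-R'^{1/2}\|\le\|R-R'\|^{1/2}$, and each $\langle h,\tilde x\rangle$ has variance at least $1/2$. So the coupled roundings $R^{1/2}g$ and $R'^{1/2}g$ agree on the bag except with probability $2^{-\Omega(N)+\mathrm{poly}}$. The total loss can thus be made exponentially small. $\square$

**Remark 3.2.** The new constraints are needed. The relaxation of [17] requires $0\preceq R^{\{i,j\}}\preceq R$, $\tilde x_i^{\mathsf T}R^{\{i,j\}}\tilde x_j\le0$ and $\sum_{j\neq i}R^{\{i,j\}}\succeq R$. Take $q/2$ points at each of $\pm\sqrt{2/q}$ on the line, made distinct if desired by a coordinate that the matrices ignore. Let $R=I$, and let $R^{\{i,j\}}=\mathrm{Diag}(1,2/q)$ for opposite points and $0$ otherwise. This is feasible, yet rounding splits the bag with probability only $O(q^{-1/2})=o(\beta_q)$.

## 4 Hardness Result

### 4.1 Dictatorship test

Call a vector $c$ *$\tau$-regular* if $\|c\|_\infty\le\tau|c|$. This includes $c=0$.

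**Lemma 4.1.** *For $q,f,\zeta$ as in Theorem 1.2 there is $\tau>0$ with the following property. For every $m$ there is a finitely supported distribution with rational probabilities on bags in $\mathbb Q^m$, monochromatic with probability $f$, such that:*

*(a) each LTF $\mathsf{pos}(x_i)$, $i\in[m]$, weakly satisfies every bag;*

*(b) if $c$ is $\tau$-regular and $\theta\in\mathbb R$, then $\mathsf{pos}(\langle c,x\rangle+\theta)$ weakly satisfies a random bag with probability at most $V_q(f)+\zeta$.*

*Proof.* Put $\eta=\zeta/5$. By Lemma 2.1, choose nonzero nonnegative vectors $z_k$, each with a zero entry, such that $s(\sum_kz_kz_k^{\mathsf T})<\alpha_q+\eta$. Their average has positive entries. Perturb them to rational vectors that each have a strictly positive and a strictly negative entry. By continuity, the bound on $s$ and the positivity of the average can be preserved. Let $P_1$ be uniform on the perturbed vectors.

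Let $P_0$ be uniform on $\{e_j+\eta'\mathbf 1:j\in[q]\}$. Choose the rational $\eta'>0$ so small that a centered Gaussian with the second moments of $P_0$ is entrywise positive with probability below $2^{-q}+\eta$.

Let $T=\lceil1/\eta\rceil$, and let $\vartheta\in(0,1/2)$ be a small rational. Sample a bag as follows.

1. Choose $a,b\in[T]$ uniformly and independently.
2. With probability $f$, let $P=P_0$ and declare proportion $1$. Otherwise let $P=P_1$ and declare proportion $(q-1)/q$.
3. Independently for $i\in[m]$, let $Z_i=\xi z\in\mathbb Q^q$. Here $z\sim P$, and independently $\xi=\vartheta^{-3a}$ with probability $\vartheta^{6a}$ and $\xi=\vartheta^{3a}$ otherwise.
4. Output the $q$ points $\vartheta^{2b}(Z_{1j},\dots,Z_{mj})$, $j\in[q]$.

Part (a) holds because $\xi>0$. In (b), the case $c=0$ gives at most $f$, so assume $|c|=1$. Note that $\mathsf E\xi\in[\vartheta^{3a},2\vartheta^{3a}]$ and $\mathsf E\xi^2\in[1,1+\vartheta^6]$. Given $a$, $b$ and $P$, the labels are determined by the signs of
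$$t\mathbf 1+y\bar z+N,\qquad t:=\theta\vartheta^{-2b},\quad y:=\mathsf E\xi\cdot\sum_ic_i,\quad N:=\sum_ic_i(Z_i-\mathsf EZ_i),$$
where $\bar z$ is the mean of $P$. The numbers $t,y$ do not depend on $P$.

At most one value of $a$ has $|y|\in(\vartheta,1/\vartheta)$. For each $a$, at most one value of $b$ has $|t|/\max\{1,|y|\}\in(\vartheta,1/\vartheta)$. Discard these pairs, which have total probability at most $2\eta$. Two cases remain.

*Case 1: $|t|,|y|\le\vartheta$.* As $\vartheta\to0$, the shift $t\mathbf 1+y\bar z$ tends to zero, and the covariance of $N$ tends to the second moment matrix of $P$. For fixed $\vartheta$, as $\tau\to0$, the Lindeberg central limit theorem shows that $N$ converges in law to a Gaussian, uniformly in $c$ and $m$. The limit has atomless marginals, so probabilities of translated orthants converge uniformly. Choosing $\vartheta$ and then $\tau$ small, the success probability is at most $2^{-q}f+\alpha_q(1-f)+3\eta$.

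*Case 2: either $|t|\ge\max\{1,|y|\}/\vartheta$, or $|y|\ge1/\vartheta$ and $|t|\le\vartheta|y|$.* Since $\bar z$ has positive entries, for small $\vartheta$ all entries of the shift have the same sign and magnitude $\Omega(1/\vartheta)$. The variances of $N$ are bounded independently of $\vartheta$. By Chebyshev's inequality the bag is split with probability at most $\eta$, so the success probability is at most $f+\eta$.

In total the success probability is at most $V_q(f)+5\eta$. $\square$

### 4.2 Proof of Theorem 1.2

A Smooth Label Cover instance consists of a regular graph $(\mathcal V,E)$ and maps $\pi^{e,v}:[m]\to[m']$ for $v\in e\in E$. A labeling $\ell:\mathcal V\to[m]$ satisfies $e=\{u,v\}$ if $\pi^{e,u}(\ell(u))=\pi^{e,v}(\ell(v))$.

**Theorem 4.2** ([7]; see [17, Theorem C.2]). *There is $c_0>0$ such that for all integers $K,Q\geq1$ it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $2^{-c_0K}$-fraction of the edges. This holds with $m,m'$ depending only on $K,Q$, for instances such that:*

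* *every fiber of every $\pi^{e,v}$ has size at most $4^K$;*
* *for each $v$ and $i\ne i'$, a random edge $e\ni v$ has $\pi^{e,v}(i)=\pi^{e,v}(i')$ with probability at most $1/Q$;*
* *any $\delta$-fraction of the vertices induces at least a $(\delta^2/2)$-fraction of the edges.*

**Reduction.** Let $F\subseteq\mathbb R^{\mathcal V\times[m]}$ be the subspace of vectors $c=(c_v)_{v\in\mathcal V}$ satisfying
$$\sum_{i:\,\pi^{e,u}(i)=j}c_{u,i}=\sum_{i:\,\pi^{e,v}(i)=j}c_{v,i}\qquad\text{for all }e=\{u,v\}\text{ and }j\in[m'].\tag{4}$$
Choose a uniform vertex $v$, place a bag from Lemma 4.1 in the coordinates of $v$, and project its points orthogonally onto $F$. This distribution can be written as a list of rational bags in polynomial time.

**YES case.** The indicator vector of a satisfying labeling lies in $F$, so the projection does not change its inner products with the points. By Lemma 4.1(a), it weakly satisfies all bags.

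**NO case.** Suppose $\mathsf{pos}(\langle c,x\rangle+\theta)$ weakly satisfies more than a $(V_q(f)+2\zeta)$-fraction. We may assume $c\in F$ and then ignore the projection. By Lemma 4.1(b), at least a $\zeta$-fraction of the vertices have $c_v$ not $\tau$-regular. For these vertices define
$$S_v=\{i:|c_{v,i}|\ge\tau|c_v|/2\},\qquad\Lambda_v=\{i:|c_{v,i}|\ge\tau|c_v|/4^{K+1}\}.$$
Then $1\le|S_v|\le4/\tau^2$ and $|\Lambda_v|\le16^{K+1}/\tau^2$. Take $Q$ large in terms of $K,\tau,\zeta$. By the last two properties in Theorem 4.2, at least a $(\zeta^2/4)$-fraction of the edges join two such vertices and have both projections injective on the respective sets $\Lambda$.

Consider such an edge $\{u,v\}$ with $|c_v|\ge|c_u|$, and pick $i$ with $|c_{v,i}|>\tau|c_v|$. The other members of the fiber of $i$ lie outside $\Lambda_v$. So the sum over this fiber has magnitude at least $3\tau|c_v|/4\ge3\tau|c_u|/4$, and by (4) so does the corresponding sum at $u$. The fiber at $u$ has at most one member in $\Lambda_u$, and its other members contribute at most $\tau|c_u|/4$. It therefore contains an element of $S_u$.

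Labeling each such vertex $v$ uniformly from $S_v$ thus satisfies at least a $(\zeta^2\tau^4/64)$-fraction of the edges in expectation. Since $\tau$ does not depend on $m$, this contradicts Theorem 4.2 for large $K$. Replacing $\zeta$ by $\zeta/2$ completes the proof. $\square$

**Remark 4.3.** If $P_1$ is uniform on the vectors $\mathbf 1-(1+\eta')e_k$, the LTF in the YES case matches every label proportion exactly. So the hardness with $\beta_q$ in place of $\alpha_q$ holds even for fully satisfiable instances.

## 5 Evaluating the Threshold

Write $\sigma=n^{-1/2}$ and $\kappa=n/(n-1)$. Let $A^0$ be the $n\times n$ matrix with rows $a_i^0=\kappa(e_i-\mathbf 1/n)$, which has unit diagonal. Our main inequality, proved in Appendix A, is the following.

**Theorem 5.1.** *Let $n$ be sufficiently large. Let $A$ be an $n\times n$ matrix with $\mathbf 1^{\mathsf T}A=0$, nonnegative diagonal, and $\sum_iA_{ii}^2=n$. Then*
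$$\mathsf E\,\psi\big(\sigma\max_i(Ag)_i\big)\ \ge\ \mathsf E\,\psi\big(\sigma\max_i(A^0g)_i\big),$$
*with equality only if $A=A^0$.*

**Proof of Theorem 1.3.** Let $n=q$, take $\Sigma\in\mathcal C_n$ with $s(\Sigma)<1$, and let $M$ be given by Lemma 2.2.

*Large $q$.* For $v_i=\mathbf 1-e_i$ and $u=\sigma\mathbf 1$, the vectors $w_i$ in the proof of Lemma 2.2 are $\sigma a_i^0$. Hence, using (F4),
$$\beta_n=\sqrt{2/\pi}\ \mathsf E\,\psi\big(\sigma\max_i(A^0g)_i\big)\sim\sqrt{2/\pi}\cdot\sqrt{2\ln n/n}.$$
Changing the signs of columns of $M$ does not change the law of $Mg$. Scaling $M$ down does not increase (2), because $\max_iY_i\geq0$. So we may assume $M=\sigma A$ with $A$ as in Theorem 5.1, and then $s(\Sigma)\ge\beta_n$.

*The bound (1).* Let $Z=\|Mg\|_\infty$ and $\nu=\mathsf EZ^2$. Conjugating $M$ by a diagonal sign matrix preserves the law of $Z$, and the average of these conjugates is the diagonal part of $M$. By convexity, averaging first over signs and then over permutations,
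$$\nu\ge\mathsf E\max_iM_{ii}^2g_i^2\ge\tfrac1n\,\mathsf E\max_ig_i^2.$$
By (F3), the distribution function of $Z^2$ minus that of $\nu g_1^2$ is first nonpositive and then nonnegative. The means are equal, so $\mathsf Eh(Z^2)\ge\mathsf Eh(\nu g_1^2)$ for the concave function $h(t)=\Phi(\sqrt t)-1/2$. Since $\min_iY_i\le0\le\max_iY_i$, equation (2) gives
$$s(\Sigma)\ge\mathsf Eh(Z^2)\ge\mathsf Eh(\nu g_1^2)=\tfrac1\pi\arctan\sqrt\nu.$$

*The cases $q=2,3$.* For $q=2$ we have $\Sigma_{12}\le0$, so $s(\Sigma)\ge1/2=\beta_2$.

For $q=3$, a split triple has exactly two separated pairs. So $s(\Sigma)$ is the sum of the three angles between $v_1,v_2,v_3$, divided by $2\pi$. In particular $\beta_3=1/2$.

By Lemma 2.1, we may group the coordinates into three blocks so that $v_i$ vanishes on block $i$. Replace each $v_i$ by the vector of its three block norms, which increases no angle. Write $v_1=(0,a,b)$. Its reflection $(0,-a,b)$ makes the same angle with $v_2$ as $v_1$ does, and $(0,a,-b)$ makes the same angle with $v_3$. The two reflections are antipodal, so the three angles sum to at least $\pi$ by the triangle inequality. (This is the reflection argument from Fagnano's problem.) $\square$

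**Corollary 5.2.** *For $n\ge q_0$, an open convex set in $\mathbb R^n$ that meets no coordinate axis has standard Gaussian measure at most $(1-\beta_n)/2$. The cone $\{x:\sum_{k\ne i}x_k>0\text{ for all }i\}$ attains this bound.*

*Proof.* For each $i$, the set lies in a halfspace $\{\langle v_i,x\rangle>0\}$ with $(v_i)_i=0$. The Gram matrix of the $v_i$ belongs to $\mathcal C_n$. $\square$

## 6 Conclusions

Splitting bags with a hyperplane becomes harder as the bags grow, and one SDP with hyperplane rounding, combined with a linear program, is optimal for every bag size. For large $q$, the hardest bags are those in which a single point carries the minority label.

We conjecture that $\alpha_q=\beta_q$ for all $q$. It would also be interesting to decide whether the threshold for splitting bags of affine dimension $k$ is exactly $\beta_{k+1}$. Theorem 1.4 shows this up to a factor $1+o(1)$.

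## A Proof of Theorem 5.1

In this appendix $c,C$ are positive absolute constants, $o(1)$ terms depend only on $n$, and $\operatorname{avg}$ is the average over $[n]$. Put $L=\sqrt{2\ln n}$ and $\mu=\mathsf E\max_ig_i\sim L$. Define
$$X=Ag,\qquad H=\max_iX_i,\qquad I=\arg\max_ig_i,\qquad H^0=(A^0g)_I=\max_i(A^0g)_i.$$
We assume $\mathsf E\psi(\sigma H)\le\mathsf E\psi(\sigma H^0)$ and prove that $A=A^0$. The right side is at most $\sigma\kappa\mu=o(1)$. So by (3), the rows $a_i$ of $A$ satisfy
$$|a_i|\le CL.\tag{5}$$

Let $B=A-A^0$, with rows $b_i$, so that $\sum_ib_i=0$. Set
$$r_i=A_{ii},\qquad\delta_i=B_{ii}=r_i-1,\qquad\Delta=\operatorname{avg}\delta_i^2,\qquad\varepsilon^2=\operatorname{avg}|b_i|^2\ge\Delta.$$
Since $\operatorname{avg}r_i^2=1$, the mean $\bar r=\operatorname{avg}r_i\in(0,1]$ satisfies
$$\bar r-1=\operatorname{avg}\delta_i=-\Delta/2.\tag{6}$$
Finally, let $D=H-X_I\ge0$ be the gain from switching to the best index, and let $\bar D=\mathsf ED$.

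### A.1 The loss from keeping the index

**Lemma A.1.** $\ \mathsf E\psi(\sigma X_I)-\mathsf E\psi(\sigma H^0)\ge-\sigma\big(\kappa\mu\Delta/2+C\sigma L^2\varepsilon^2\big)$.

*Proof.* We have $X_I=H^0+\langle b_I,g\rangle$ and $|\psi''|\le1$. So the left side is at least
$$\sigma\,\mathsf E\big[\psi'(\sigma H^0)\langle b_I,g\rangle\big]-\tfrac12\sigma^2\,\mathsf E\langle b_I,g\rangle^2.$$
The mean $\bar g=\operatorname{avg}g_i$ is independent of $(I,H^0)$. Hence the vector $\mathsf E[\psi'(\sigma H^0)\,g\mid I=i]$ is orthogonal to $\mathbf 1$. It is also invariant under permutations fixing $i$. It therefore equals $\gamma a_i^0$, where
$$\gamma=\mathsf E[\psi'(\sigma H^0)(g_I-\bar g)]\in[0,\mu].$$
Using $\sum_ib_i=0$ and (6), the first expectation is $\gamma\operatorname{avg}\langle b_i,a_i^0\rangle=-\gamma\kappa\Delta/2$.

For a standard normal $N$ and an event $\mathcal E$ of probability $1/n$, Jensen's inequality gives
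$$\mathsf E[N^2\mid\mathcal E]\le4\ln\big(n\,\mathsf Ee^{N^2/4}\big)\le CL^2.$$
Applying this to the events $\{I=i\}$ bounds the second expectation by $CL^2\varepsilon^2$. $\square$

### A.2 Switching to the runner-up

**Lemma A.2.** $\ \varepsilon^2\le4\Delta+CL^4\bar D$.

*Proof.* Fix $i<j$. Let $h_{ij}$ be the projection of $a_i-a_j$ onto $(e_i-e_j)^\perp$, which is also the projection of $b_i-b_j$. Put $y=(g_i-g_j)/2$ and $z=(g_i+g_j)/2$. Then
$$X_i-X_j=\chi y+U,\qquad U=\langle h_{ij},g\rangle,$$
where $|\chi|,|h_{ij}|\le CL$ by (5). The variable $U$ is a linear function of $z$ and $(g_k)_{k\ne i,j}$, and these are independent of $y$.

Let $\mathcal E$ be the event that $z\in[L+1/L,\,L+2/L]$ and $g_k\le L$ for all $k\ne i,j$. The density of $z$ on this interval is $\Theta(n^{-2})$, and the condition on the $g_k$ has probability at least $1/2$. So $\Pr[\mathcal E]\ge c/(n^2L)$.

Conditioned on $\mathcal E$, the variables $z$ and $g_k$ are independent and log-concave, with variances at least $c/L^2$. Thus $U$ is log-concave with standard deviation at least $c|h_{ij}|/L$. By (F2), for an absolute $c_1>0$,
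$$\Pr\big[\,|U|\ge c_1|h_{ij}|/L\ \big|\ \mathcal E\,\big]\ge1/2.$$

Given these events, require also that $y$ has the sign opposite to $U$ and that $|y|\le c_2|h_{ij}|/L^2$. This has conditional probability at least $c|h_{ij}|/L^2$. For a small absolute $c_2$, it implies $|y|<1/L$ and $|\chi y|\le|U|/2$.

Then $g_i$ and $g_j$ are exactly the coordinates exceeding $L$, so $I\in\{i,j\}$. Moreover $X_i-X_j$ has the sign opposite to $g_i-g_j$. Hence $D\ge|U|/2\ge c|h_{ij}|/L$. The events for different pairs are disjoint, so
$$\bar D\ge\frac{c}{n^2L^4}\sum_{i<j}|h_{ij}|^2.$$

Finally, $\sum_{i<j}|b_i-b_j|^2=n^2\varepsilon^2$, and
$$|b_i-b_j|^2-|h_{ij}|^2=\tfrac12(\delta_i+\delta_j-B_{ij}-B_{ji})^2\le2(\delta_i^2+\delta_j^2+B_{ij}^2+B_{ji}^2).$$
Summing gives $\sum_{i<j}|h_{ij}|^2\ge n^2\varepsilon^2-2n^2\Delta-2n\varepsilon^2\ge n^2(\varepsilon^2/2-2\Delta)$. $\square$

### A.3 Switching by a weighted race

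For real $N\ge1$, let $\mu(N)$ be the mean of the law with distribution function $\Phi^N$, so that $\mu(n)=\mu$. For $0<t\le n$ put $\omega(t)=t\,(\mu(n/t)-\mu)$, and put $\omega(0)=0$.

**Lemma A.3.** *There is a number $\ell_n$ such that for all $t\in[0,n]$,*
$$|\omega(t)|\le(1+\ln\max\{1,t\})\,|t-1|,\qquad|\omega(t)+\ell_n(t-1)|\le C(t-1)^2.$$

*Proof.* Let $N=e^s$ and $F(s)=\mu(e^s)$, and let $x$ have density $p_s=N\phi\Phi^{N-1}$. Then $T=-N\ln\Phi(x)$ is a standard exponential variable, and
$$\partial_sp_s=(1-T)p_s,\qquad\partial_s^2p_s=((1-T)^2-T)p_s.$$
So $F'=\operatorname{Cov}(x,1-T)$ and $F''=\operatorname{Cov}(x,(1-T)^2-T)$. By (F2), $\operatorname{Var}x\le1$, which gives $|F'|\le1$ and $|F''|\le C$.

It follows that $|\omega(t)|\le t|\ln t|$, which implies the first bound. With $\ell_n=F'(\ln n)$, Taylor's theorem gives $|\omega(t)+\ell_nt\ln t|\le Ct\ln^2t$. The second bound follows from $t\ln^2t\le(t-1)^2$ and $0\le t\ln t-t+1\le(t-1)^2$. $\square$

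**Lemma A.4.** $\ \bar D\ge(\mu-C\ln L)\Delta-C\sigma L\varepsilon^2$.

*Proof.* Let $\lambda=\min\{2,1/\bar r\}$ and $t_j=1+\lambda(r_j-\bar r)$. Then $0\le t_j\le CL$ and $\operatorname{avg}t_j=1$. Using (6) and $\lambda(1+\bar r)\ge2$,
$$\operatorname{avg}(t_j-1)^2\le4\Delta,\qquad\operatorname{avg}\delta_j(t_j-1)=\lambda(1-\bar r^2)\ge\Delta.\tag{7}$$

Put $p_j=t_j/n$. The variables $-\ln\Phi(g_j)/p_j$ are independent exponential clocks with rates $p_j$, where a clock of rate zero never rings. Let $J$ be the index of the first clock to ring. Then $\Pr[J=j]=p_j$, and the winning time is standard exponential and independent of $J$. So given $J=j$, the variable $g_j$ has distribution function $\Phi^{1/p_j}$ and mean $\mu(1/p_j)$.

By memorylessness, the law of $g_j$ given $J=i$ is the same for all $i\ne j$. Since $\mathsf Eg_j=0$, this yields
$$\mathsf E\big[g_j\mathbb 1_{\{J=i\}}\big]=(\mathbb 1_{\{i=j\}}-p_i)\,m_j,\qquad m_j:=\frac{\mu t_j+\omega(t_j)}{n-t_j}.$$
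Now $X_J=\kappa(g_J-\bar g)+\langle b_J,g\rangle$, so
$$\mathsf EX_J=\kappa\big(\mu+\operatorname{avg}\omega(t_j)\big)+\sum_j\delta_jm_j-p^{\mathsf T}Bm.$$
The same formula with every $t_j=1$ computes $\mathsf EX_I$, and then $nm_j=\kappa\mu$. Since $H\ge X_J$ and $\mathbf 1^{\mathsf T}B=0$,
$$\bar D\ge\kappa\operatorname{avg}\omega(t_j)+\operatorname{avg}\delta_j(nm_j-\kappa\mu)-(p-\mathbf 1/n)^{\mathsf T}Bm.\tag{8}$$

The first term of (8) is at least $-C\Delta$, by Lemma A.3 and (7). For the second term, Lemma A.3 and $t_j\le CL$ give
$$nm_j-\kappa\mu=\frac{\kappa\mu(t_j-1)+\omega(t_j)}{1-t_j/n}=\mu(t_j-1)+O(\ln L)\,|t_j-1|.\tag{9}$$
By (7) and Cauchy–Schwarz, that term is at least $(\mu-C\ln L)\Delta$.

For the third term, (7) gives $|p-\mathbf 1/n|\le2\sigma\varepsilon$. Equations (7) and (9), with $\Delta\le2$, give $|m|\le C\sigma L$. Since $\|B\|_F=\varepsilon/\sigma$, the term has magnitude at most $C\sigma L\varepsilon^2$. $\square$

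Substitute Lemma A.2 into Lemma A.4. Since $\sigma L^5=o(1)$ and $\ln L=o(\mu)$, we obtain
$$\mu\Delta\le(1+o(1))\bar D,\qquad\text{and hence}\qquad\varepsilon^2\le CL^4\bar D.\tag{10}$$

### A.4 The gain exceeds the loss

**Lemma A.5.** $\ \mathsf E\psi(\sigma H)-\mathsf E\psi(\sigma X_I)\ge0.6\,\sigma\bar D$.

*Proof.* Pointwise, $\psi(\sigma H)-\psi(\sigma X_I)\ge\sigma D\exp(-\|X\|_\infty^2/(2n))$.

*Case $\varepsilon\ge1/n$.* By (10), $\bar D\ge n^{-3}$. When $\|X\|_\infty\le n^{1/4}$, the exponential factor is $1-o(1)$. By (5), the complementary event has probability at most $2n\exp(-c\sqrt n/L^2)$, and $\mathsf ED^2\le CnL^2$. By Cauchy–Schwarz, this event contributes only $o(\bar D)$ to $\mathsf ED$. So the gain is at least $(1-o(1))\sigma\bar D$.

*Case $\varepsilon<1/n$.* Now $|b_i|\le n^{-1/2}$ and $|a_i^0|^2=\kappa$, so $\|X\|_\infty^2\le\Lambda|g|^2$ with $\Lambda=1+o(1)$. The function $D$ is positively homogeneous of degree one in $g$. Integrating in polar coordinates,
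$$\mathsf E\big[De^{-\Lambda|g|^2/(2n)}\big]=(1+\Lambda/n)^{-(n+1)/2}\,\bar D=(e^{-1/2}+o(1))\bar D,$$
and $e^{-1/2}>0.6$. $\square$

Adding Lemmas A.1 and A.5 and applying (10),
$$0\ge\mathsf E\psi(\sigma H)-\mathsf E\psi(\sigma H^0)\ge\sigma\bar D\,\big(0.6-0.5-o(1)-C\sigma L^6\big).$$
For large $n$ the bracket is positive. So $\bar D=0$, and (10) gives $\varepsilon=0$. Thus $A=A^0$, which proves Theorem 5.1. $\square$

## B Proof of Theorem 1.4

The SDP has polynomial size for arbitrary bags. For a bag of affine dimension at most $k$, the matrix in Lemma 3.1 has rank at most $k+1$. If each non-monochromatic bag is split with probability at least $a$, then $\mathcal A$ achieves $\max\{f,(1-f)a\}\ge a/(1+a)$. So it suffices to prove the following.

**Lemma B.1.** *For every $n$, each $\Sigma\in\mathcal C_n$ of rank at most $k+1$ satisfies $s(\Sigma)\ge(2-o_k(1))\sqrt{\ln k/(\pi k)}$.*

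*Proof.* We may assume $s(\Sigma)\le2\sqrt{\ln k/k}<1$. Take $M,\rho$ from Lemma 2.2, so that $\operatorname{rank}M\le k$. By (3), every row of $M$ has norm at most $b:=C\sqrt{\ln k/k}$. Fix $\eta\in(0,1)$ and put
$$m=\lfloor\eta^2/b^2\rfloor=k^{1-o(1)},\qquad h=(1-\eta)/\sqrt k,\qquad\ell=(1-\eta)\sqrt{2\ln k}.$$

We select rows greedily, in the manner of Dvoretzky and Rogers [5]. If $P$ is an orthogonal projection of rank less than $m$, then $\|\mathrm{Diag}(\rho)MP\|_*\le\sqrt m\,b\le\eta$. Hence
$$\|\mathrm{Diag}(\rho)M(I-P)\|_F\ge k^{-1/2}\,\|\mathrm{Diag}(\rho)M(I-P)\|_*\ge h.$$
Since $|\rho|=1$, some row lies at distance at least $h$ from the range of $P$. We can therefore order the rows so that each of the first $m$ is at distance at least $h$ from the span of its predecessors.

For $i\le m$, the variable $Y_i$ is then Gaussian with standard deviation at least $h$ conditionally on $Y_1,\dots,Y_{i-1}$. So a fixed interval of length $2\ell h$ contains all of $Y_1,\dots,Y_m$ with probability at most
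$$\Pr[|g_1|\le\ell]^m\le\exp\big(-k^{2\eta-\eta^2-o(1)}\big).$$
Every subset of $[-1,1]$ of diameter at most $2(\ell-1)h$ lies in one of $O_\eta(\sqrt k)$ fixed intervals of length $2\ell h$. Also $\max_{i\le m}|Y_i|\le k^{-1/4}$ with probability $1-o(1)$.

Hence, with probability $1-o(1)$, the values $Y_1,\dots,Y_m$ span an interval of length at least $2(\ell-1)h$ on which $\phi\ge(1-o(1))/\sqrt{2\pi}$. By (2),
$$s(\Sigma)\ge(1-o(1))\,\frac{2\ell h}{\sqrt{2\pi}}=(1-\eta)^2\,(2-o(1))\sqrt{\frac{\ln k}{\pi k}}.$$
Since $\eta$ was arbitrary, the lemma follows. $\square$
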